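# ON THE SOLUTIONS REACHED BY NEWTON-LIKE METHODS FROM RANDOM STARTING POINTS UNDER HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Near a regular solution, $m$ equations in $d>m$ unknowns define a manifold of dimension $k=d-m$. We ask which of its points a Newton-like method finds from a nearby random starting point. The derivative and its approximate right inverse are assumed to be $\lambda$-Hölder, $0<\lambda<1$, with an inversion defect that gives convergence of order $1+\lambda$. We determine the exact worst-case order of the probability of ending within distance $r$ of a given solution. It is $r^\sigma$, where $\sigma=\min_{n\ge0}\{d(1-\lambda)(1+\lambda)^{-n}+k\lambda^{1-n}\}$, times $\log(1/r)$ when the minimum is attained twice. If $m\lambda<1$, there is an equation on which Newton's method almost surely converges to a dyadic rational point, and $N$ starts give on average only about $N^{k/\sigma}$ different solutions, the least possible order. In all dimensions, every non-Lipschitz modulus of continuity of the derivative allows the limit to have a purely atomic distribution.

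**Keywords:** Newton-like method, outer inverse, underdetermined equation, Hölder continuity, majorizing sequence, random starting point, Cantor function.

## 1. Introduction

We consider the equation

$$F(x)=0, \tag{1}$$

where $F$ is a continuously differentiable map from an open subset of $\mathbf R^d$ into $\mathbf R^m$, and $1\le m<d$. Near a solution $x^*$ at which $F'(x^*)$ is onto, the solutions form a manifold $Z$ of dimension $k=d-m$. They can be computed by Newton-like methods

$$x_{n+1}=T(x_n)=x_n-B(x_n)F(x_n)\quad(n\ge0), \tag{2}$$

where $B(x)$ is typically an outer inverse $A(x)^{\#}$ of an approximation $A(x)$ to $F'(x)$. By *Newton's method* we mean the choice $B(x)=F'(x)^\dagger$, the Moore–Penrose inverse.

This method goes back to Ben-Israel [4]. Walker and Watson [9] proved that it converges with order $1+\lambda$ when $F'$ is $\lambda$-Hölder. Nashed and Chen [8] treated outer inverses, and Argyros [3, Remark 5] carried his Hölder analysis of Newton-like methods over to their setting. These theorems say that *some* solution is found.

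For smooth $F$, Beyn [5] showed that the limit of Newton's method depends smoothly on $x_0$, and that the points with a common limit form the leaves of a foliation transversal to $Z$. This limit map is used as a retraction in optimization and has been proposed for sampling [1], [10]. In the smooth case, therefore, a uniformly distributed starting point near $Z$ produces a limit that has a density on $Z$.

We ask what happens under Hölder conditions: *which solutions does the method find, and how often?* We know of no earlier study of this question.

Norms are Euclidean, and $U(x,r)$ denotes an open ball. We assume that $F(x^*)=0$ and that, on a ball about $x^*$,

$$
\begin{gathered}
\|F'(x)-F'(\tilde x)\|\le K|x-\tilde x|^\lambda,\qquad
\|B(x)-B(\tilde x)\|\le L|x-\tilde x|^\lambda,\\
\|I-F'(x)B(x)\|\le M|F(x)|^\lambda .
\end{gathered}\tag{3}
$$

The field $B$ is fixed in advance, whereas the particular outer inverses constructed in [3], [8] are tied to $x_0$. Newton's method satisfies (3) with $M=0$ whenever $F'$ is $\lambda$-Hölder and $F'(x^*)$ is onto.

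Let $x_0$ be uniformly distributed in $U(x^*,R)$, where $R$ is fixed and sufficiently small. We write $\mu$ for the distribution of $\lim x_n$, and $D_N$ for the number of different limits obtained from $N$ independent starting points. For $0<\lambda<1$ set

$$p=1+\lambda,\qquad n_*=\left\lfloor\frac{\log(d/k)}{\log(p/\lambda)}\right\rfloor,\qquad
\sigma=\frac{d(1-\lambda)}{p^{n_*}}+k\lambda^{1-n_*}, \tag{4}$$

and

$$\Phi(r)=\begin{cases}r^\sigma\log(1/r)&\text{if } d/k=(p/\lambda)^{n_*},\\ r^\sigma&\text{otherwise.}\end{cases}$$

Our results are the following.

(1) For $\lambda=1$, the measure $\mu$ is comparable to surface measure near $x^*$ (Proposition 1).

(2) For $\lambda<1$, every ball of radius $r$ centered on $Z$ near $x^*$ has probability at least $c\Phi(r)$, and $\mathbf E D_N\ge cN^{k/\sigma}$ (Theorem 2). Newton's method attains the order $\Phi(r)$ for all $d$, $m$ and $\lambda$ (Theorem 3).

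(3) If $m\lambda<1$, in particular for a single equation, there is an $F$ for which Newton's method almost surely converges to a dyadic rational point, and $\mathbf ED_N$ has exact order $N^{k/\sigma}$ (Theorem 4).

(4) Every $C^2$ equation can be perturbed near a regular solution, without changing its solutions, so that Newton's method gives a purely atomic $\mu$. The perturbation is arbitrarily small in $C^{1,\omega}$, for any given concave non-Lipschitz modulus $\omega$ (Theorem 5).

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the starting point or on the variables $r$, $z$, $j$, $N$ below. In estimates for orbits they are also independent of $R$.

## 2. Local Analysis of Newton-like Methods with Random Starting Points

We begin with the scalar sequence that will majorize the distance between two orbits.

**Theorem 1.** *Assume $0<\lambda<1$, $0<\rho<1$, $\delta\ge0$ and $0<r\le\frac12$. Define*

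$$t_0=\delta,\qquad t_{n+1}=\rho^{p^n}t_n^\lambda\quad(n\ge0), \tag{5}$$

*and set*

$$\delta_n(\rho)=\rho\,\bigl(r\rho^{-p^n}\bigr)^{\lambda^{-n}},\qquad a_n=r^{(1-\lambda)/p^n}.$$

*Then $t_n\le r$ if and only if $\delta\le\delta_n(\rho)$. Moreover,*

$$\int_0^{a_{n_*}}\min_{n\ge0}\delta_n(\rho)^k\,\rho^{m-1}d\rho\ge c\Phi(r) \tag{6}$$

*and*

$$\int_0^1\min_{n\le n_*+1}\delta_n(\rho)^k\,\rho^{m-1}d\rho\le C\Phi(r). \tag{7}$$

**Proof.** Induction gives $t_n=\rho^{p^n}(\delta/\rho)^{\lambda^n}$, which proves the first assertion.

Since $p-\lambda=1$, the inequality $\delta_{n+1}(\rho)\le\delta_n(\rho)$ is equivalent to $\rho\ge a_n$. The sequence $a_n$ increases. Put $a_{-1}=0$. On $(a_{n-1},a_n]$ with $n\le n_*$, both minima are therefore attained at the index $n$. On $[a_{n_*},1)$ the minimum in (7) is attained at $n_*+1$.

Let $g(\rho)=\rho^m\min_{n\le n_*+1}\delta_n(\rho)^k$. Then $\log g$ is a continuous piecewise linear function of $\log\rho$, with successive slopes $e_n=d-k(p/\lambda)^n$. By (4),

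$$m=e_0>e_1>\dots>e_{n_*}\ge0>e_{n_*+1}.$$

Also $\delta_n(a_n)=a_nr^{\lambda^{1-n}}$, so the maximum of $g$ is $g(a_{n_*})=r^\sigma$.

If $e_{n_*}>0$, the integrals of $g(\rho)\,d\rho/\rho$ over $(0,a_{n_*})$ and over $(0,1)$ are both comparable to $r^\sigma$. If $e_{n_*}=0$, then $n_*\ge1$ and $g=r^\sigma$ on $[a_{n_*-1},a_{n_*}]$. The logarithmic length of this interval is a fixed positive multiple of $\log(1/r)$, and the rest of $(0,1)$ contributes $O(r^\sigma)$. ■

**Remark 1.** The numbers $\sigma_n=d(1-\lambda)p^{-n}+k\lambda^{1-n}$ satisfy $\sigma_{n+1}-\sigma_n=-\lambda(1-\lambda)p^{-n-1}e_{n+1}$. Hence $\sigma=\min_n\sigma_n$, as stated in the abstract. We always have $\sigma>k$. If $m\lambda<k$, then $n_*=0$ and $\Phi(r)=r^{k+m(1-\lambda)}$.

We next collect some consequences of (3), valid for $0<\lambda\le1$. With $h=-BF$ we have

$$F(T(x))=[I-F'(x)B(x)]F(x)+\int_0^1[F'(x+\theta h(x))-F'(x)]h(x)\,d\theta. \tag{8}$$

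Thus $|F(T(x))|\le C|F(x)|^{1+\lambda}$ and $|T(x)-x|\le C|F(x)|$. If $x_0$ is close to $x^*$, the residual is at least halved at each step, and the orbit stays close to $x^*$. It converges, uniformly in $x_0$, to a point $\Pi(x_0)\in Z$, with

$$|\Pi(x_0)-x_n|\le C|F(x_n)|. \tag{9}$$

In particular, $\Pi$ is continuous.

Let $P$ be the orthogonal projection onto $\ker F'(x^*)\cong\mathbf R^k$. By the inverse function theorem, $(u,v)=(P(x-x^*),F(x))$ are bi-Lipschitz coordinates near $x^*$. In these coordinates $Z=\{v=0\}$ and $\Pi(u,v)=(\pi(u,v),0)$, where $|\pi(u,v)-u|\le C|v|$.

Let $z=(u_z,0)\in Z\cap U(x^*,R/2)$, and let $|v|$ be small. The continuous map $u\mapsto u_z+u-\pi(u,v)$ sends the closed ball $|u-u_z|\le C|v|$ into itself. Brouwer's theorem gives a point $u(v)$ such that

$$\Pi(u(v),v)=z,\qquad |u(v)-u_z|\le C|v|. \tag{10}$$

In the Lipschitz case, the picture obtained from [5] for smooth maps persists.

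**Proposition 1.** *Assume (3) with $\lambda=1$, and let $R$ be sufficiently small. Then $\mu$ has a bounded density with respect to surface measure on $Z$. This density is bounded away from zero on $Z\cap U(x^*,R/2)$.*

**Proof.** Consider two orbits with $F(x_0)=F(\tilde x_0)=v$. Put $d_n=|x_n-\tilde x_n|$ and $\varepsilon_n=2^{-n}|v|$. Each term in (8) is a product of two factors that are Lipschitz in $x$ and are $O(\varepsilon_n)$ at $x_n$ and $\tilde x_n$. Hence

$$|F(x_{n+1})-F(\tilde x_{n+1})|\le C\varepsilon_nd_n .$$

It follows that, for all $n\ge0$,

$$|h(x_n)-h(\tilde x_n)|\le C|F(x_n)-F(\tilde x_n)|+L\varepsilon_nd_n\le C\varepsilon_n\max_{i\le n}d_i .$$

Since $\sum\varepsilon_n\le CR$, induction shows for small $R$ that $x_n-\tilde x_n$ stays within $d_0/2$ of $x_0-\tilde x_0$. Thus $\pi(\cdot,v)$ is bi-Lipschitz, uniformly in $v$. Fubini's theorem gives the upper bound on the density. Together with (10), it gives the lower bound as well. ■

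The main estimate for the Hölder case is the following.

**Theorem 2.** *Assume (3) with $0<\lambda<1$, and let $R$ be sufficiently small. Then*

$$\mu(U(z,r))\ge c\Phi(r)\quad\text{for all } z\in Z\cap U(x^*,R/2),\ 0<r\le\tfrac12. \tag{11}$$

*Moreover,*

$$\mathbf ED_N\ge cN^{k/\sigma}\quad(N\ge1). \tag{12}$$

**Proof.** It suffices to treat small $r$. Fix $v$ with $0<\rho=|v|\le a_{n_*}$. Let $x_0=(u(v),v)$ be as in (10), and let $\tilde x_0=(u,v)$, where

$$\delta=|u-u(v)|\le\min_{n\ge0}\delta_n(\rho).$$

Since $\delta\le\delta_0(\rho)=r$, both points lie within $C(a_{n_*}+r)$ of $z$, and hence in $U(x^*,R)$. By Theorem 1, the sequence (5) satisfies $t_n\le r$ for all $n$.

Fix an integer $n_1$ with $(1-\lambda)p^{n_1-n_*}\ge1$. For $n\le n_1$, both residuals at step $n$ are at most $C\rho^{p^n}$. Put $d_n=|x_n-\tilde x_n|$. The identity

$$T(x)-T(\tilde x)=x-\tilde x-B(\tilde x)[F(x)-F(\tilde x)]-[B(x)-B(\tilde x)]F(x)$$

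gives

$$d_{n+1}\le C\bigl(d_n+\rho^{p^n}d_n^\lambda\bigr).$$

We have $d_0\le Ct_0$, and $\rho^{p^n}t_i^\lambda\le t_{i+1}$ for $i\le n$. By induction,

$$d_n\le C\max_{i\le n}t_i\le Cr\quad(n\le n_1).$$

The choice of $n_1$ gives $\rho^{p^{n_1}}\le r$. Applying (9) at step $n_1$, we obtain $|\Pi(\tilde x_0)-z|<C'r$ for a fixed constant $C'$.

Thus, for each such $v$, the $v$-section of the open set $U(x^*,R)\cap\Pi^{-1}(U(z,C'r))$ contains a $k$-dimensional ball of radius $\min_n\delta_n(|v|)$. Fubini's theorem and (6) give $\mu(U(z,C'r))\ge c\Phi(r)$. Replacing $r$ by $r/C'$ proves (11).

For (12), take $r=\frac12N^{-1/\sigma}$. There are at least $cr^{-k}$ disjoint balls of radius $r$ centered on $Z\cap U(x^*,R/2)$. By (11), each of them contains one of the $N$ limits with probability at least $1-(1-c/N)^N\ge1-e^{-c}$. ■

**Remark 2.** By (11) and a union bound, $Cr^{-\sigma}\log(1/r)$ starting points suffice to approximate every point of $Z\cap U(x^*,R/2)$ within $r$, with probability at least $1-r$.

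## 3. Sharpness Analysis for Newton's Method

From now on, $(u,v)\in\mathbf R^k\times\mathbf R^m$ are Cartesian coordinates. We first show that a prescribed motion parallel to $\{v=0\}$ can be realized, up to a small error, as a Newton step. For $0<\rho<1$ put

$$s=s(\rho)=\rho^{1/(1-\lambda)},\qquad q=q(\rho)=\rho-\rho^{p}.$$

Note that $s\le\rho$ and $s/\rho=s^\lambda$. Call a real function $H(u,\rho)$ *admissible* if the functions

$$(w,\tau)\mapsto s(a)^{-2}H(s(a)w,a\tau),\qquad 0<a\le\tfrac14,$$

form a bounded set in $C^{1,\lambda}(\mathbf R^k\times[\frac12,2])$.

**Proposition 2.** *Assume that $0<\lambda<1$ and that $H$ is admissible. Define $F(u,0)=0$ and*

$$F(u,v)=v\,(1-\rho^\lambda)^{-1/\lambda}\exp\bigl(H(u,\rho)/q^2\bigr),\qquad 0<\rho=|v|<\tfrac14. \tag{13}$$

*Then $F'$ is $\lambda$-Hölder, $Z=\{v=0\}$, and $F'(u,0)=(0,I)$. For small $\rho>0$, the Newton iterate $(u_+,v_+)$ of $(u,v)$ satisfies*

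$$u_+=u-\Delta^{-1}\nabla_uH(u,\rho),\qquad \tfrac12\rho^p\le|v_+|\le2\rho^p, \tag{14}$$

*where $\Delta=1+O(s^{2\lambda})$ is a scalar. The constants depend on $H$ only through its admissibility bound.*

**Proof.** Let $F_0(v)=v(1-|v|^\lambda)^{-1/\lambda}$. We have $F_0'-I=O(|v|^\lambda)$ and $F_0''=O(|v|^{\lambda-1})$, so $F_0'$ is $\lambda$-Hölder. Put $W=H/q^2$ and $V=F-F_0=F_0(e^W-1)$.

On the layer $a/2\le|v|\le2a$, admissibility and the identity $s(a)^2/a=s(a)^{1+\lambda}$ give

$$V(u,v)=s(a)^{1+\lambda}\,V_a\bigl(u/s(a),\,v/a\bigr),$$

with $V_a$ bounded in $C^{1,\lambda}$ uniformly in $a$. Since $s(a)\le a$, on this layer we have $|V|\le Ca^{1+\lambda}$ and $\|V'\|\le Ca^\lambda$, and the Hölder constant of $V'$ is at most $C$. In particular, $V'(u,0)=0$.

Now take two points $x,\tilde x$ with $|\tilde v|\le|v|$. If $|x-\tilde x|\le|v|/2$, they lie in a common layer. Otherwise,

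$$\|V'(x)-V'(\tilde x)\|\le C|v|^\lambda\le C|x-\tilde x|^\lambda .$$

Hence $F'$ is $\lambda$-Hölder.

To compute the step, write $v=\rho\theta$ with $|\theta|=1$, and $F=g(u,\rho)\theta$. For $h_\perp\perp\theta$,

$$F'(u,v)(h_u,\alpha\theta+h_\perp)=(\nabla_ug\cdot h_u+g_\rho\alpha)\theta+(g/\rho)h_\perp .$$

The solution of least norm of $F'h=F$ therefore has $h_\perp=0$ and $(h_u,\alpha)=\nabla\psi/|\nabla\psi|^2$, where $\psi=\log g$. From (13),

$$q\nabla\psi=(\nabla_uH/q,\ 1+qW_\rho).$$

Admissibility gives $|\nabla_uH|\le Cs$ and $|qW_\rho|\le Cs^2/\rho^2=Cs^{2\lambda}$. Thus $\Delta=|q\nabla\psi|^2=1+O(s^{2\lambda})$ and $h_u=\Delta^{-1}\nabla_uH$. Finally,

$$\rho-\alpha=\rho-q\bigl(1+O(s^{2\lambda})\bigr)=\rho^p+O(\rho^{1+2\lambda}),$$

which proves (14). ■

Our first application makes one solution repel the orbits.

**Theorem 3.** *Assume $1\le m<d$ and $0<\lambda<1$. Then there is a map $F$, with $\lambda$-Hölder derivative and a regular solution $x^*=0$, for which Newton's method satisfies*

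$$c\Phi(r)\le\mu(U(0,r))\le C\Phi(r)\qquad(0<r\le\tfrac12)$$

*for each sufficiently small $R$.*

**Proof.** Let $\Gamma(0)=0$, and let $\Gamma'(t)$ equal $t^\lambda$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ for $t\ge2$. The function $w\mapsto\Gamma(|w|)$ is of class $C^{1,\lambda}$ and is constant outside a ball. Hence

$$H(u,\rho)=-s^2\,\Gamma(|u|/s)$$

is admissible. Define $F$ by (13).

The vector $-\nabla_uH$ is a nonnegative multiple of $u$. If $|u|\le s$, its length is $\rho|u|^\lambda$. If $|u|\ge s$, then $|u|\ge\rho|u|^\lambda$. In both cases (14) gives

$$|u_+|\ge\max\{|u|,\ \tfrac12\rho|u|^\lambda\}.$$

Let $t_n$ be the sequence (5) with $\rho=|v_0|$ and $\delta=|u_0|$. The lower bound for $|v_+|$ in (14) and induction yield $|u_n|\ge ct_n$ for $n\le n_*+1$.

Since $|u_n|$ does not decrease, the limit can lie in $U(0,cr)$ only if $t_n\le r$ for all $n\le n_*+1$. By Theorem 1 and (7), the starting points with this property have volume at most $C\Phi(r)$. Rescaling $r$ gives the upper bound. The lower bound is (11). ■

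In the second application, the motion parallel to $Z$ is a Cantor staircase whose steps split as the orbit approaches $Z$.

**Theorem 4.** *Assume $1\le m<d$ and $0<\lambda<1/m$, so that $\sigma=k+m(1-\lambda)$. Let $\Lambda_j=2^{-j}\mathbf Z^k\times\{0\}$. Then there is a map $F$, with $\lambda$-Hölder derivative and regular solution set $Z=\mathbf R^k\times\{0\}$, for which Newton's method satisfies*

$$c\,2^{-jm(1-\lambda)}\le\mu(Z\setminus\Lambda_j)\le C\,2^{-jm(1-\lambda)}\quad(j\ge0) \tag{15}$$

*for $x^*=0$ and each sufficiently small $R$. In particular, the limit almost surely has dyadic rational coordinates. Moreover,*

$$cN^{k/\sigma}\le\mathbf ED_N\le CN^{k/\sigma}\quad(N\ge1). \tag{16}$$

**Proof.** We construct $F$ at random and show that almost every choice works.

*Step 1. The staircases.* Put $b=2^{-1/\lambda}$ and $\kappa=(1-\lambda)/\lambda$, so that $2b=2^{-\kappa}$. Let $\varphi$ be the Cantor function of the symmetric Cantor set of ratio $b$ in $[-1,1]$, extended by $0$ to the left and by $1$ to the right. It is $\lambda$-Hölder, $\varphi(-t)=1-\varphi(t)$, and

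$$\varphi(t)=\tfrac12\varphi\Bigl(\frac{t+1-b}{b}\Bigr)+\tfrac12\varphi\Bigl(\frac{t-1+b}{b}\Bigr). \tag{17}$$

Outside $2^n$ intervals of length $2b^n$, its values belong to $2^{-n}\mathbf Z$.

Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in $[-\frac1{16},\frac1{16}]$, and set

$$A_{i,l}=2^{-i}\bigl(l+\tfrac12+(-1)^l\xi_i\bigr)\quad(l\in\mathbf Z).$$

Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $y\in[i,i+1]$, $h=2^{-i}$ and $t\in[lh,(l+1)h]$, define

$$f(t,y)=lh+\frac h2\Bigl[\varphi\Bigl(\frac{t-a^-}{w}\Bigr)+\varphi\Bigl(\frac{t-a^+}{w}\Bigr)\Bigr],$$

where, with $\chi=\chi(y-i)$,

$$
\begin{aligned}
a^-&=(1-\chi)\bigl(A_{i,l}-(1-b)h/8\bigr)+\chi A_{i+1,2l},\\
a^+&=(1-\chi)\bigl(A_{i,l}+(1-b)h/8\bigr)+\chi A_{i+1,2l+1},\\
w&=(1-\chi)\,bh/8+\chi\,h/16 .
\end{aligned}
$$

By (17), the two definitions at an integer $y=i$ agree: both give $lh+h\varphi(8(t-A_{i,l})/h)$. Near each integer, $f$ does not depend on $y$.

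The intervals $[a^\pm-w,a^\pm+w]$ lie in $[lh+h/8,\,lh+7h/8]$. Consequently, for integers $j\le y$,

$$f(t,y)=t'\quad\text{if } t'\in2^{-j}\mathbf Z\ \text{ and }\ |t-t'|\le2^{-y}/8. \tag{18}$$

For $j>i$, we can have $f(t,y)\notin2^{-j}\mathbf Z$ only if one of the two numbers $(t-a^\pm)/w$ lies in a fixed set of measure $2\cdot2^{-\kappa(j-i-1)}$. The width $w\le h/16$ is not random. Each of $a^\pm$ has density at most $32/h$, because $\max\{\chi,1-\chi\}\ge\frac12$. Hence, for all $t$ and $y$,

$$\mathbf P_\xi\{f(t,y)\notin2^{-j}\mathbf Z\}\le C2^{-\kappa(j-y)}. \tag{19}$$

Summing lengths over the cells $[lh,(l+1)h]$, we also obtain, for every $\xi$,

$$\operatorname{meas}\{t\in[-1,1]:f(t,y)\notin2^{-j}\mathbf Z\}\le C2^{-\kappa(j-y)}. \tag{20}$$

Both bounds hold trivially for $j\le i$.

*Step 2. The equation.* Let $G(t,y)=\int_0^t(\tau-f(\tau,y))\,d\tau$. For $y\in[i,i+1]$, the integrand is $2h$-periodic. It is also odd, since $A_{i,-1-l}=-A_{i,l}$. So $G$ is $2h$-periodic in $t$.

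Put $\varphi_1(t)=\int_{-\infty}^t\varphi$. On $[0,2h]$, the function $G$ is $t^2/2$ minus four terms of the form $\frac12hw\,\varphi_1((t-a^\pm)/w)$. Near $0$ and $2h$ it equals $t^2/2$ and $(t-2h)^2/2$, respectively. The quantities $a^\pm/h$ and $w/h$ in these four terms are smooth in $y$, with uniform bounds, and $w/h\ge b/8$. Therefore $(\tau,y)\mapsto h^{-2}G(h\tau,y)$ is bounded in $C^{1,\lambda}(\mathbf R\times[i,i+1])$, uniformly in $i$ and $\xi$.

Since $G$ does not depend on $y$ near the integers, it follows that

$$H(u,\rho)=\sum_{l=1}^kG(u^{(l)},y),\qquad y=\log_2\frac1{s(\rho)},$$

is admissible, uniformly in $\xi$. Here $u^{(l)}$ are the coordinates of $u$. Define $F$ by (13).

*Step 3. Trapping.* Consider an orbit with $v_0\ne0$, and put $y_n=\log_2(1/s(|v_n|))$ and $C_0=1/(1-\lambda)$. We apply $f$ to vectors coordinatewise, so that $\nabla_uH=u-f(u,y)$. For small $R$, (14) gives

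$$|y_{n+1}-py_n|\le C_0,\qquad y_{n+1}\ge y_n+2, \tag{21}$$

and

$$|u_{n+1}-f(u_n,y_n)|\le C2^{-(1+2\lambda)y_n}\le2^{-y_{n+1}}/8. \tag{22}$$

The last inequality uses $1+2\lambda>p$.

Suppose that $f(u_n,y_n)=\bar u\in2^{-J}\mathbf Z^k$ for an integer $J\le y_{n+1}$. By (18) and (22), $f(u_{n+1},y_{n+1})=\bar u$. The same then holds at every later step, and the orbit converges to $(\bar u,0)$.

Fix $j$, and let $E$ be the event that the limit is not in $\Lambda_j$. We have shown that, for every $n$,

$$E\subset E_n:=\{f(u_n,y_n)\notin2^{-J_n}\mathbf Z^k\},\qquad J_n=\min\{j,\lfloor py_n-C_0\rfloor\}. \tag{23}$$

*Step 4. A fixed starting point.* The step from $x_n$ uses only $\xi_i$ and $\xi_{i+1}$, where $i=\lfloor y_n\rfloor$. By (21), no earlier step has used them. Let $\mathcal F_n$ be generated by the variables used before this step. Then $x_n$ is $\mathcal F_n$-measurable and $E_n\in\mathcal F_{n+1}$. By (19),

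$$\mathbf P_\xi(E_n\mid\mathcal F_n)\le C_1\,2^{-\kappa(\min\{j,\,py_n\}-y_n)} \tag{24}$$

with a constant $C_1\ge1$.

Since $m\lambda<1$, we may fix $\kappa'$ with $m(1-\lambda)<\kappa'<\kappa$. We claim that, for small $R$,

$$\mathbf P_\xi(E\mid\mathcal F_n)\le C_1\,2^{-\kappa'(j-y_n)}\quad(n\ge0). \tag{25}$$

This is trivial when $y_n\ge j$, and hence for all $n\ge j$. We proceed by downward induction on $n$. If $y_n<j\le py_n$, then (25) follows from (23) and (24). If $py_n<j$, then (21), (23), (24) and the induction hypothesis give

$$
\begin{aligned}
\mathbf P_\xi(E\mid\mathcal F_n)&\le C_12^{-\kappa\lambda y_n}\cdot C_12^{-\kappa'(j-py_n-C_0)}\\
&=C_12^{-\kappa'(j-y_n)}\cdot\bigl[C_12^{\kappa'C_0}2^{-(\kappa-\kappa')\lambda y_n}\bigr].
\end{aligned}
$$

The bracket is at most $1$ when $R$ is small, because $y_n$ is then large. This proves (25).

*Step 5. Choice of $\xi$.* Put $\eta_j=2^{-j(1-\lambda)}$, so that $2^{-(j-y_0)}=(\eta_j/|v_0|)^{1/(1-\lambda)}$. Write $\mu(Z\setminus\Lambda_j)=\alpha_j+\beta_j$, where $\alpha_j$ is the contribution of the starting points with $py_0-C_0\ge j$.

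For these points $J_0=j$. By (20), (23) and the inequality $1/\lambda>m$, we have for every $\xi$

$$\alpha_j\le C\int_0^\infty\min\{1,(\eta_j/\rho)^{1/\lambda}\}\rho^{m-1}d\rho\le C\eta_j^m .$$

The remaining starting points satisfy $|v_0|\ge c\eta_j^{1/p}$. Put $\gamma=\kappa'/(1-\lambda)>m$. By (25) with $n=0$ and Fubini's theorem,

$$\mathbf E_\xi\beta_j\le C\int_{c\eta_j^{1/p}}^\infty(\eta_j/\rho)^\gamma\rho^{m-1}d\rho\le C\eta_j^m\,\eta_j^{(\gamma-m)\lambda/p}.$$

Hence $\sum_j\eta_j^{-m}\beta_j$ has finite expectation. We fix a sequence $\xi$ for which this sum is finite. The upper bound in (15) follows for all $j$. It persists, with another constant, when $R$ is decreased.

For the lower bound, it suffices to treat large $j$. Apply (11) to the balls of radius $2^{-j}/4$ about those centers of cells of $\Lambda_j$ that lie in $U(0,R/2)$. There are at least $c2^{jk}$ such balls. They are disjoint, they miss $\Lambda_j$, and each has probability at least $c2^{-j\sigma}$.

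Finally, all limits lie in a bounded set, so (15) gives

$$\mathbf ED_N\le C2^{jk}+CN2^{-jm(1-\lambda)}.$$

Choosing $2^j$ comparable to $N^{1/\sigma}$ proves the upper bound in (16). The lower bound is (12). ■

**Example 1.** Let $\lambda=\frac12$ and let $Z$ be a curve, so that $k=1$. With a Lipschitz derivative, the probability of ending within $r$ of a given solution has order $r$ in every dimension. With a $\frac12$-Hölder derivative, Theorems 2 and 3 give the worst-case orders

$$r^{3/2}\ \ (d=2),\qquad r^2\log(1/r)\ \ (d=3),\qquad r^{38/9}\ \ (d=10).$$

For $d=2$, Theorem 4 gives an equation on which $N$ runs of Newton's method return, on average, only about $N^{2/3}$ different solutions.

**Remark 3.** The restriction $m\lambda<1$ concerns Theorem 4 only. The bound (11) is sharp in all cases, but we do not know whether the exponent in (12) is attained when $m\lambda\ge1$.

Our last result shows that purely atomic distributions occur in all dimensions, and that the Lipschitz modulus in Proposition 1 cannot be replaced by any weaker one. The exhaustion by small balls is borrowed from the Lusin-type theorems for gradients [2], [7]. For scalar $C^1$ functions of one variable, locally affine perturbations were used in [6] to control Newton orbits. An affine underdetermined map does not make $T$ constant, so we use cones instead.

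**Theorem 5.** *Assume:*

(a) *$F_0$ is of class $C^2$ near a solution $x^*$, and $F_0'(x^*)$ is onto;*

(b) *$\omega$ is a concave increasing modulus of continuity with $\omega(t)/t\to\infty$ as $t\to0$.*

*Then there is a ball $U$ about $x^*$ with the following property. For every $\varepsilon>0$ there is a $C^1$ map $F$ on $U$, with the same zeros as $F_0$, such that $g=F-F_0$ satisfies*

$$|g(x)|+\|g'(x)\|\le\varepsilon,\qquad \|g'(x)-g'(\tilde x)\|\le\varepsilon\,\omega(|x-\tilde x|), \tag{26}$$

*and the Newton map of $F$ is locally constant on an open subset of $U$ of full measure. Moreover, Newton's method for $F$ satisfies (3) for every $\lambda<1$, and $\mu$ is purely atomic for sufficiently small $R$.*

**Proof.** Replace $\omega$ by $\min\{\omega(t),\,t\log(e+1/t)\}$. This preserves (b), and (26) now implies that $F'$ is $\lambda$-Hölder for all $\lambda<1$. Choose $U$ so that $F_0$ is $C^2$ near $\overline U$ and $F_0'$ is onto on $\overline U$. We may assume that $\varepsilon$ is so small that (26) preserves surjectivity.

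*The cone.* Let $\tilde F$ be a $C^2$ map, and let $\bar x$ be a point where $\tilde F(\bar x)\ne0$ and $J=\tilde F'(\bar x)$ is onto. Put

$$a=\bar x-J^\dagger\tilde F(\bar x),\qquad e=\frac{\bar x-a}{|\bar x-a|},\qquad
Q(x)=J\bigl[\,|x-a|\,e+(I-ee^T)(x-a)\bigr].$$

Then $Q(\bar x)=\tilde F(\bar x)$ and $Q'(\bar x)=J$. By homogeneity, $Q'(x)(x-a)=Q(x)$. Furthermore, $e=J^Tw$ for some $w$, and

$$Q'(x)^Tw=\frac{x-a}{|x-a|}.$$

Thus $x-a$ lies in the row space of $Q'(x)$, and $Q'(x)^\dagger Q(x)=x-a$. The Newton map of $Q$ is therefore equal to $a$ at every $x\ne a$.

*The exhaustion.* We construct $C^2$ maps $F_j$, with the same zero set $Z$ as $F_0$, and increasing sets $S_j\subset U\setminus Z$. Each $S_j$ is a finite union of closed balls, on each of which the Newton map of $F_j$ is constant. We start from $S_0=\emptyset$.

Let $\Omega_j=U\setminus(Z\cup S_j)$. Choose a compact subset of $\Omega_j$ that has at least half its measure. For small $\tau>0$, take a maximal $2\tau$-separated family of points $\bar x_i$ in this compact set. The balls $U(\bar x_i,\tau)$ are disjoint and have closures in $\Omega_j$. The concentric balls of radius $2\tau$ cover the compact set. Hence the closed balls of radius $\tau/2$ occupy at least the fraction $\frac12 4^{-d}$ of $\Omega_j$. We add them to $S_j$ to obtain $S_{j+1}$.

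Let $Q_i$ be the cone of $F_j$ at $\bar x_i$. Let $\zeta$ be a smooth cutoff, supported in $U(0,1)$ and equal to $1$ near $\overline U(0,\frac12)$. Set

$$F_{j+1}=F_j+g_j,\qquad g_j(x)=\sum_i\zeta\Bigl(\frac{x-\bar x_i}{\tau}\Bigr)\bigl(Q_i(x)-F_j(x)\bigr).$$

On the compact set, $|F_j|$ is bounded away from zero, and so are the distances from the points $\bar x_i$ to the vertices of their cones. Since $Q_i$ and $F_j$ agree to first order at $\bar x_i$, Taylor's formula gives

$$\|g_j^{(l)}\|_\infty\le C_j\tau^{2-l}\quad(l=0,1,2),$$

with $C_j$ independent of small $\tau$. By the concavity of $\omega$,

$$\|g_j'(x)-g_j'(\tilde x)\|\le2C_j\min\{|x-\tilde x|,\tau\}\le\frac{2C_j\tau}{\omega(\tau)}\,\omega(|x-\tilde x|).$$

By (b), we can take $\tau$ so small that $g_j$ satisfies (26) with $2^{-j-1}\varepsilon$ in place of $\varepsilon$. We may also require $|g_j|\le2^{-j-2}|F_0|$ on $U$, which preserves the zero set.

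*The limit.* The map $F=\lim F_j$ satisfies (26). Since $|F-F_0|\le\frac12|F_0|$, it has the same zeros as $F_0$. It agrees with $F_j$ on $S_j$. The measure of $\Omega_j$ tends to zero, and $Z$ is a null set.

Almost every $x_0\in U$ therefore lies in the interior of one of countably many balls on which the Newton map is constant. So $x_1$ almost surely belongs to a fixed countable set, and the same is true of $\lim x_n$. ■
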